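# Extracting Redundancy-Aware Top-K Patterns within a Constant Factor under Metric Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short list of patterns is useful when its members are significant and do not repeat one another. Xin, Cheng, Yan and Han captured this requirement by the *MMS* (Maximal Marginal Significance) problem: select exactly $k$ patterns to maximize their total significance minus the weight of a maximum spanning tree of their redundancies. For redundancy derived from a distance that satisfies the triangle inequality, they obtained the performance bound $O(\log k)$.

In this paper, we remove the dependence on $k$ under the same assumptions. We give a deterministic polynomial-time algorithm with performance bound $\min\{2+\lceil\log_2 k\rceil,\ 53000\}$. It arranges the patterns in one linear order and solves a relaxation on that order exactly, by dynamic programming. The order is built so that its defects at all distance scales together cost only a constant multiple of the optimum. The constant is large and is not optimized. Since no bound below 2 is possible unless P = NP, the result determines the approximability of metric *MMS* up to a constant factor.

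**General Terms:** Algorithms, Theory

**Keywords:** Pattern Extraction, Redundancy, Approximation

## 1. INTRODUCTION

The highest-scoring patterns of a mining task are often small variations of each other. Several prefetch rules may predict the same disk access, and several frequent term sets may describe the same topic. Motivated by these two applications, Xin *et al.* [17] proposed to score a pattern set by its *marginal significance*. Their main theorem states that, when the pattern distance satisfies the triangle inequality, a greedy algorithm comes within a factor $6+10k/B_0+\log k$ of the best set of $k$ patterns. Here $B_0$ is a discretization parameter. We know of no later improvement of this bound.

When all patterns are equally significant, the task is to find $k$ points whose minimum spanning tree is as long as possible, and a factor of 4 is known [9]. Unequal significance changes the problem. Adding patterns to a set can now lower its score by a logarithmic factor, and a good solution may have to avoid the most significant patterns (Example 1). Methods that keep the most significant representative of each neighborhood therefore cannot reach a constant factor.

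In this paper, we obtain a constant factor for every nonnegative significance measure, every distance satisfying the triangle inequality, and every $k$. Given a linear order of the patterns, we count redundancy only between selected patterns that can see each other in the order. The resulting objective is optimistic, but it can be maximized exactly. We then construct an order for which the over-estimation is at most a constant multiple of the optimum, for all $k$-sets at once. The first stage of the algorithm already has the bound $2+\lceil\log_2k\rceil$, so the guarantee improves on [17] for every $k$. Our contribution is theoretical: the logarithmic term is the smaller one at practical values of $k$, and the running time is much higher than in [17].

Section 2 states the problem. Section 3 studies two greedy candidates and shows their limit. Section 4 presents the new method and the main theorem. Related work and conclusions follow in Sections 5 and 6, and the Appendix contains the proofs.

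## 2. PROBLEM FORMULATION

This section recalls the model of [17] and gives a way to split its objective among individual patterns.

### 2.1 Significance and Redundancy

Let $\mathcal P$ be a set of $n$ patterns. Each pattern has a significance $S(p)\ge0$. The distance $D:\mathcal P\times\mathcal P\to[0,1]$ is symmetric, has $D(p,p)=0$, and satisfies the triangle inequality. Distinct patterns may be at distance zero, and all input numbers are rational. As in [17], the redundancy of two patterns is

$$R(p,q)=(1-D(p,q))\min(S(p),S(q)). \tag{1}$$

These assumptions hold throughout. We rank the patterns by nonincreasing significance, breaking ties once and for all, and say that $p$ *outranks* $q$ if it comes first. Let $p_1$ be the top pattern and $s^*=S(p_1)$. For $X\subseteq\mathcal P$ and $\lambda\ge 0$, write

$$S(X)=\sum_{p\in X}S(p),\qquad X^\lambda=\{p\in X:S(p)>\lambda\}.$$

The length of a minimum spanning tree of $X$ under $D$ is $\mathrm{mst}(X)$, with $\mathrm{mst}(\emptyset)=0$.

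### 2.2 Evaluating k Patterns

Let $\mathrm{MaxST}(H)$ denote the weight of a maximum spanning tree of a graph $H$.

**Definition 1.** *(Maximal Marginal Significance [17]) Let $G(X)=S(X)-\mathrm{MaxST}(H)$, where $H$ is the complete graph on $X$ with edge weights $R$. The MMS problem asks for a set of exactly $k$ patterns maximizing $G$. The maximum is denoted by $\mathrm{OPT}$.*

We assume $2\le k\le n$ and $s^*>0$, as the other cases are trivial.

Let $H$ be any connected graph on $X$ with nonnegative edge weights. The *width* of a path is its smallest edge weight. Let $\beta_H(p)$ be the largest width of a path from $p$ to a pattern that outranks $p$, and let $\beta_H(p)=0$ for the top pattern of $X$. The next lemma is the elder rule of persistent homology [7].

**Lemma 1.** *Let $c_t$ be the number of components of $H$ when only edges heavier than $t$ are kept. Then*
$$\mathrm{MaxST}(H)=\int_0^\infty(|X|-c_t)\,dt=\sum_{p\in X}\beta_H(p).$$

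*Proof.* Kruskal's algorithm selects $|X|-c_t$ edges heavier than $t$. This is also the number of patterns that are not the top of their component, and these are exactly the patterns with $\beta_H(p)>t$. ∎

## 3. THE GREEDY APPROACH AND ITS LIMIT

We first compute two candidate solutions by a variant of the threshold scan of [17]. Their scores will pay for the error terms of Section 4.

### 3.1 Two Greedy Candidates

For a threshold $t\ge0$, scan the patterns in rank order. Keep $p_1$, and keep each later $p$ if $S(p)D(p,q)>t$ for all patterns $q$ kept so far. Call the result $N_t$. All its members have positive significance.

The *critical values* are 0 and the numbers $S(p)D(p,q)$ with $q$ outranking $p$. Let $d$ be the smallest critical value with $|N_d|\le k$. It exists because the largest critical value keeps only $p_1$.

1. If $d>0$, let $t$ be the preceding critical value, and let $A$ consist of the top $k$ members of $N_t$. If $d=0$, let $A$ consist of the top $k$ patterns.
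2. Let $B$ be any $k$-set containing $N_d$.

Each pattern $p$ receives a *host* $\eta(p)\in N_d$. This is $p$ itself if it was kept, and otherwise a pattern that caused its rejection. Thus

$$S(\eta(p))\ge S(p),\qquad S(p)D(p,\eta(p))\le d. \tag{2}$$

Put $D'(p,q)=D(\eta(p),\eta(q))$, and define $R'$ and $G'$ by using $D'$ in place of $D$. Finally, let

$$M=\int_0^\infty \mathrm{mst}(B^\lambda)\,d\lambda .$$

**Lemma 2.** *We have $G(A)\ge s^*+(k-1)d$ and $G(B)\ge s^*+M$. Moreover, $|G(X)-G'(X)|\le2(k-1)d$ for every $k$-set $X$.*

*Proof.* See Appendix. ∎

### 3.2 Performance of the Candidates

**Theorem 1.** *If the distance satisfies the triangle inequality, then*
$$\mathrm{OPT}\le 2G(A)+\lceil\log_2k\rceil\, G(B).$$

*Proof.* See Appendix. ∎

The following example shows that no analysis of these candidates can remove the logarithm.

**Example 1.** Let $k=2^h+1$. At each multiple $x$ of $2^{-h}$ in $[0,1]$ place two patterns, and let $D$ be the distance on the line. The *upper* pattern has significance 1. The *lower* pattern has significance $(1+2^{-j})/3$, where the *level* $j\ge0$ is the least integer for which $2^jx$ is an integer.

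Both $A$ and $B$ consist of the upper patterns and have score 2. The scan of [17] also discards every lower pattern. Attaching each lower pattern to its twin shows that $G(\mathcal P)\le 2$ as well.

Now let $Z$ be the set of lower patterns, and let $p\in Z$ have level $j\ge1$. Other members of level at most $j$ are at distance at least $2^{-j}$ from $p$. Members of larger level have significance at most $S(p)-2^{-j}/6$. In both cases the redundancy with $p$ is at most $S(p)-2^{-j}/6$. Level $j$ has $2^{j-1}$ members, so Lemma 1 gives $G(Z)\ge h/12$. ∎

## 4. A CONSTANT-FACTOR METHOD FOR MMS

We now compute a third candidate, which may use the patterns that the scan discards.

### 4.1 The Computational Model

Let $\pi$ be a linear order on $\mathcal P$, in general different from the ranking.

**Definition 2.** *(Visibility Graph) Two patterns of $X$ see each other if both outrank every member of $X$ strictly between them in $\pi$. The graph $H_\pi(X)$ joins each such pair by an edge of weight $R'$. Let $G_\pi(X)=S(X)-\mathrm{MaxST}(H_\pi(X))$.*

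Consecutive members of $X$ see each other, so $H_\pi(X)$ is connected. Since it is a subgraph of the complete graph,

$$G'(X)\le G_\pi(X). \tag{3}$$

**Lemma 3.** *For any order $\pi$, a $k$-set maximizing $G_\pi$ can be found with $O(k^2n^7)$ arithmetic operations.*

*Proof.* See Appendix. ∎

It remains to choose $\pi$ so that (3) is not too loose. We work with the scales

$$r_i=19^{\,i-L}/23\quad(0\le i\le L),\qquad L=\lceil\log_{19}k\rceil .$$

Thus $23r_0\le1/k$ and $23r_L=1$.

**Definition 3.** *(Cell) An $(i,\lambda)$-cell is a set of patterns that are consecutive in the restriction of $\pi$ to $\mathcal P^\lambda$, and whose $D'$-diameter is at most $22r_i$. A pattern $p\in\mathcal P^\lambda$ is $(i,\lambda)$-exposed if some $q\in\mathcal P^\lambda$ with $D'(p,q)\le r_i$ shares no such cell with $p$.*

Two patterns in a common cell turn out to be joined by a wide path in the visibility graph. We therefore want an order whose exposed patterns can be covered by few cells.

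### 4.2 Ordering the Patterns

The idea is to maintain a tree that passes near all hosts, and to simplify it from fine scales to coarse ones. The order follows the unbranched parts of the tree. It fails near branchings, and where two distant parts of the tree come close. At exactly those places the tree can be shortened, and the saving pays for the failure.

Place each $q\in B$ at the point $(D(q,b))_{b\in B}$ of $[0,1]^k$. Under the maximum norm, this preserves distances. A *scaffold* is a rooted tree in which each node $v$ has a position in $[0,1]^k$ and a weight $w(v)$. No node is heavier than its parent, and all weights have the form $\theta4^j$ with $j\in\mathbb Z$, for one fixed $\theta>0$. The *mass* $m(T)$ is the total weight of the non-root nodes.

We build scaffolds $T_0,\dots,T_L$ with the following invariant.

> **(I)** Every edge of $T_i$ has length at most $r_i$. Every pattern $p$ has an *anchor* $a_i(p)\in T_i$ that lies within $2r_i$ of $\eta(p)$ and has weight at least $S(p)$.

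**The first scaffold.** Given $\theta$, round the significance of each $p\in B^0$ up to the nearest number $w(p)$ of the form $\theta4^j$. The patterns of weight at least $\omega=\theta 4^j$ form the set $B^{\omega/4}$. Root a minimum spanning tree of this set at $p_1$, and give each non-root pattern of weight exactly $\omega$ its parent in that tree. Following parents leads to a heavier pattern or to $p_1$, so these choices form a tree.

Try $\theta=S(p)$ for all $p\in B^0$, and keep the tree minimizing $\sum_{p\ne p_1} w(p)D(p,\mathrm{parent}(p))$. Divide each edge, of length $x$ say, into $\max(1,\lceil x/r_0\rceil)$ equal parts, giving the new nodes the weight of the child. This is $T_0$, and $a_0(p)=\eta(p)$.

In any scaffold, let $\sigma(v)$ be the 18th ancestor of $v$, or the root if $v$ has depth less than 18.

**Definition 4.** *(Fading and Regular Nodes) A support of a node $x$ is a node $v$ with $\sigma(v)=x$ and $w(v)=w(x)$. A node with no support is fading. A node $v$ is regular if it is not fading and is the only support of $\sigma(v)$. Otherwise it is irregular.*

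The root supports itself and never fades. Three steps lead from $T_i$ to $T_{i+1}$.

1. **Rewire.** Look for distinct regular nodes $u,v$ at distance at most $10r_i$, with $w(u)\ge w(v)$, such that $u$ is neither a descendant of $v$ nor one of its 18 nearest ancestors. Detach $v$ from its parent. Hang it from $u$ by a straight path of 10 equal edges, whose 9 new nodes have weight $w(v)$. We call this a *move of weight* $w(v)$. Repeat, with regularity evaluated in the current tree, until no move exists. Call the result $T_i'$.

2. **Trim.** Let $\hat T_i$ be the image of $\sigma$ in $T_i'$, with weights $\hat w(x)=\max\{w(v):\sigma(v)=x\}$. If $x=\sigma(v)$ is not the root, then $\mathrm{parent}(x)=\sigma(\mathrm{parent}(v))$. Hence $\hat T_i$ is a scaffold.

3. **Sample.** Group the non-root nodes of $\hat T_i$ into 19 classes by depth modulo 19. Mark the root and a class of least total weight. Let $\psi(x)$ be the first marked node on the path from $x$ to the root, including $x$. The marked nodes, with weights $\hat w$, form $T_{i+1}$. There the parent of $y$ is $\psi(\mathrm{parent}(y))$.

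Set $a_{i+1}(p)=\psi(\sigma(a_i(p)))$. An edge of $T_{i+1}$ spans at most 19 edges of $T_i'$. An anchor travels along at most 36 edges, and $2r_i+36r_i=2r_{i+1}$. The weight of the anchor does not decrease. So (I) is preserved.

**The order.** Order the nodes of $T_L$ arbitrarily. For $i=L-1,\dots,0$:

- order the nodes $x$ of $\hat T_i$ by $\psi(x)$, breaking ties by a fixed preorder of $\hat T_i$;
- order the nodes $v$ of $T_i'$ by $\sigma(v)$, breaking ties arbitrarily;
- restrict this order to the nodes of $T_i$.

Finally, $\pi$ orders the patterns by $a_0(p)$, breaking ties arbitrarily. By construction, every map $a_i$ is weakly increasing.

The key property of $\pi$ is that the following bound does not depend on the number of scales.

**Lemma 4.** *The order $\pi$ is computed in polynomial time. There are step functions $b_0,\dots,b_{L-1}$ such that the $(i,\lambda)$-exposed patterns are covered by at most $b_i(\lambda)$ $(i,\lambda)$-cells, and*
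$$\sum_{i<L}r_i\int_0^\infty b_i(\lambda)\,d\lambda\le117\,(s^*+M).$$

*Proof.* See Appendix. ∎

**Lemma 5.** *For this order and every $k$-set $X$,*
$$G_\pi(X)\le437\,G'(X)+51400\,(s^*+M).$$

*Proof.* See Appendix. ∎

### 4.3 The Complete Algorithm

**Algorithm 1** Constant-Factor Algorithm for MMS

```
Input:  patterns P, size k, significance S, distance D
Output: a set of exactly k patterns

1: compute the candidates A, B and the hosts (Section 3.1);
2: build the scaffold T_0;
3: for i = 0 to L-1
4:     rewire, trim and sample T_i to obtain T_{i+1};
5: derive the order pi from T_L, ..., T_0;
6: find a k-set C maximizing G_pi (Lemma 3);
7: return the set among A, B, C with the largest score G;
```

**Theorem 2.** *Let the significance be nonnegative, let the distance take values in $[0,1]$ and satisfy the triangle inequality, and let the redundancy be given by Eqn. (1). Algorithm 1 is deterministic, runs in polynomial time, and returns a set $\mathcal P^k$ of exactly $k$ patterns with*
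$$\mathrm{OPT}\le\min\{2+\lceil\log_2k\rceil,\ 53000\}\cdot G(\mathcal P^k).$$

*Proof.* See Appendix. ∎

## 5. RELATED WORK

The closest work is [17], from which we take the problem, the threshold scan, and the repeated pairing used for Theorem 1. The logarithmic estimate inside that proof is the bound of Imase and Waxman [10] for the greedy online Steiner tree.

For $S\equiv1$ we have $G(X)=1+\mathrm{mst}(X)$. Halldórsson *et al.* [9] approximate the maximum of $\mathrm{mst}(X)$ within 4 by combining separation with covering, as Lemma 2 does. They also prove that factors below 2 are NP-hard, and this carries over to *MMS*. Given a graph, put $D=1/2$ on edges and $D=1$ on non-edges. A $k$-set inducing $c$ components has score $(k+c)/2$, and $c$ is at most the independence number. A factor below 2 would therefore approximate the independence number within a constant, which is NP-hard [2].

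Chandra and Halldórsson [5] gave $O(\log k)$ bounds for the remote-pseudoforest and remote-matching objectives. Constant factors were later found by Bhaskara *et al.* [3] for the former, and by Mahabadi and Narayanan [15] and Ahadi *et al.* [1] for the latter. These objectives are different from the node-weighted tree objective of *MMS*.

Several of our tools have earlier sources. The first scaffold uses the geometric rounding of Charikar *et al.* [6] for multicast trees with priorities. Definition 2 is a horizontal visibility graph [14], and the dynamic program follows the Cartesian tree [16] of the selected set. Locality-sensitive orderings [4, 8] serve every pair of points by using a family of orders. Our dynamic program can use only one order, so we bound its total failure instead. Charging irregular places at all scales to the length of one tree is in the spirit of Jones's traveling salesman theorem [11], and of the potential arguments for light spanners by Le and Solomon [12, 13].

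## 6. CONCLUSIONS

We have shown that *MMS* admits a constant performance bound when the pattern distance satisfies the triangle inequality, which improves the $O(\log k)$ bound of [17]. The method combines two greedy candidates with an exact optimization over one linear order.

A wide gap remains between our constant and the lower bound of 2. It is also open whether a constant factor can be reached in time close to that of the greedy scan.

## 7. APPENDIX

### Proof of Lemma 2

Let $F$ be a spanning tree of a set $X$ containing $p_1$, and write $s_{pq}=\min(S(p),S(q))$. Then

$$S(X)-\sum_{pq\in F}R(p,q)=\Big(S(X)-\sum_{pq\in F}s_{pq}\Big)+\sum_{pq\in F}s_{pq}D(p,q). \tag{4}$$

Root $F$ at $p_1$. Each $s_{pq}$ is at most the significance of the child, so the bracket is at least $s^*$. If $X=A$ and $d>0$, each $s_{pq}D(p,q)$ is a critical value exceeding the one before $d$, and so is at least $d$. This proves the bound on $G(A)$, which is immediate when $d=0$.

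For $X=B$, let $F^\lambda$ be the forest induced on $B^\lambda$. Suppose it has $c(\lambda)$ components and length $\ell(\lambda)$. Then (4) equals $\int_0^{s^*}(c(\lambda)+\ell(\lambda))\,d\lambda$. Since distances are at most 1, we have $\mathrm{mst}(B^\lambda)\le\ell(\lambda)+c(\lambda)-1$ for $\lambda<s^*$. Hence $G(B)\ge s^*+M$.

Finally, the triangle inequality and (2) give
$$|R(p,q)-R'(p,q)|\le s_{pq}\big(D(p,\eta(p))+D(q,\eta(q))\big)\le2d,$$
and a spanning tree of a $k$-set has $k-1$ edges. ∎

### Proof of Theorem 1

Let $O$ be optimal. Attach each non-top $p\in O$ to the $D'$-nearest member of $O$ that outranks it, at distance $g(p)$. Put $g=0$ for the top member. This spanning tree shows that
$$G'(O)\le s^*+\sum_{p\in O}S(p)g(p)=s^*+\int_0^\infty\sum_{p\in O^\lambda}g(p)\,d\lambda .$$

The hosts of $O^\lambda$ lie in $B^\lambda$. By doubling and shortcutting a minimum spanning tree of $B^\lambda$, any even subset of $O^\lambda$ has a tour of $D'$-length at most $2\,\mathrm{mst}(B^\lambda)$. It therefore has a perfect matching of length at most $\mathrm{mst}(B^\lambda)$.

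Match all members of $O^\lambda$ in this way, except possibly one, and delete the lower-ranked member of each pair. The deleted patterns have total $g$-value at most $\mathrm{mst}(B^\lambda)$. After at most $\lceil\log_2k\rceil$ rounds only the top member remains. So $G'(O)\le s^*+\lceil\log_2k\rceil M$, and Lemma 2 completes the proof. ∎

### Proof of Lemma 3

Add a sentinel at each end of $\pi$. The sentinels outrank all patterns, and their edges have weight zero. Including them does not change the weight of a maximum spanning tree.

For $a$ before $b$, call a set $Y$ *admissible* if its members lie strictly between $a$ and $b$ and are outranked by both. Let $H$ be the visibility graph of $Y\cup\{a,b\}$, which contains the edge $ab$. Define $V=S(Y)-\mathrm{MaxST}(H)$, and let $\gamma$ be the largest width of an $a$–$b$ path in $H$. For $Y=\emptyset$ we have $V=-R'(a,b)$ and $\gamma=R'(a,b)$.

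Otherwise, the top member $c$ of $Y$ splits the rest into sets $Y_1,Y_2$, admissible for $(a,c)$ and $(c,b)$. Conversely, any $c$ between $a$ and $b$ that is outranked by both, together with any such $Y_1,Y_2$, gives an admissible set. The only edge passing over $c$ is $ab$. So $H$ consists of $ab$ and the two smaller visibility graphs, which share only $c$.

Among the edges heavier than $t$, the edge $ab$ merges two components exactly when $\min(\gamma_1,\gamma_2)\le t<R'(a,b)$. Lemma 1 then yields

$$\gamma=\max\{R'(a,b),\min(\gamma_1,\gamma_2)\},\qquad V=V_1+V_2+S(c)-\big(\gamma-\min(\gamma_1,\gamma_2)\big).$$

It thus suffices to store the largest $V$ for each tuple $(a,b,|Y|,\gamma)$, in order of increasing $|Y|\le k$. The width $\gamma$ takes $O(n^2)$ values. For each of the $O(kn^2)$ triples $(a,b,|Y|)$ we try the $O(kn^5)$ choices of $(c,|Y_1|,\gamma_1,\gamma_2)$. The best entry for the two sentinels with $|Y|=k$ is the maximum of $G_\pi$, and backtracking recovers the set. ∎

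### Proof of Lemma 4

For $i<L$, let $J_i$ be the total weight of the moves applied to $T_i$, and let $F_i$ be the total weight of the fading nodes of $T_i'$. Let $\Lambda_i=m(T_i')-m(\hat T_i)$ be the mass removed by trimming. The root has the same weight in all scaffolds, and this weight is less than $4s^*$.

**Claim 1.** $r_0\,m(T_0)\le3M+s^*/5$.

For any $\theta$, the cost $\sum w(p)D(p,\mathrm{parent}(p))$ is at most $\sum_{j\in\mathbb Z}\theta4^j\,\mathrm{mst}(B^{\theta4^{j-1}})$. For $\theta=4^x$ with $x$ uniform in $[0,1)$, the mean of this sum is $4M/\ln4\le3M$. So some $\theta$ has cost at most $3M$.

Decrease this $\theta$ until $w(p)=S(p)$ for some $p$. The weight classes and the tree stay the same, and the cost does not grow. Hence one of the values tried has cost at most $3M$. Rounding up the number of parts of the edges adds at most $4ks^*r_0\le s^*/5$ to $r_0m(T_0)$.

**Claim 2.** *A move of weight $\omega$ turns at least 18 non-fading nodes of weight $\omega$ into fading nodes, and every fading node remains fading.*

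A non-root node is non-fading exactly when it starts a downward path of 18 edges whose nodes all have its weight. Call such a path *long*.

Consider a move on $u,v$, and let $x=\sigma(v)$, so that $w(x)=w(v)=\omega$. The node $v$ is not the root, since $u$ is not its descendant. Neither is $x$, since the root would be a second support of $x$. So the 18 nearest ancestors of $v$ are non-root nodes of weight $\omega$. They are non-fading because $v$ starts a long path.

Next, $u$ is not in the subtree of $x$. Otherwise $w(u)=\omega$, and $u$ starts a long path. The path from $x$ to $u$, continued along that long path, contains a support of $x$, which must be $v$. Then $u$ lies on the path from $x$ to $v$ or below $v$, and both are excluded.

The move therefore deletes the subtree of $v$ from that of $x$ and adds nothing to it. If one of the 18 ancestors still started a long path, $x$ would have had a support other than $v$. So all 18 become fading.

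The only old nodes that gain new downward paths are $u$ and its ancestors. Let $y$ be one of them, other than the root. If $w(y)>\omega$, no long path from $y$ uses a new or relocated node. If $w(y)=\omega$, then $w(u)=\omega$ and $u$ starts a long path, so $y$ was already non-fading. This proves Claim 2.

Each move adds 9 nodes, so it lowers the number of non-fading nodes by at least 9. Rewiring thus stops after at most $|T_i|/9$ moves, and $|T_{i+1}|\le|T_i'|\le2|T_i|$. As $|T_0|=O(k^2)$ and $2^L=O(k)$, all scaffolds have polynomial size. A move multiplies the common denominator of the coordinates by at most 10. Hence the construction takes polynomial time.

**Claim 3.** *The irregular nodes of $T_i'$ have total weight at most $4\Lambda_i$. Also $J_i\le\frac2{27}\Lambda_i$, and*
$$r_L\,m(T_L)+\tfrac13\sum_{i<L}r_i\Lambda_i\le r_0\,m(T_0). \tag{5}$$

Trimming increases no weight. It deletes each fading node or divides its weight by at least 4. So $F_i\le\frac43\Lambda_i$. Claim 2 gives $18J_i\le F_i$, and the bound on $J_i$ follows.

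Suppose $T_i'$ has $N$ nodes of weight $\omega$, of which $f$ are fading. The other $N-f$ have disjoint nonempty sets of supports among these $N$ nodes, so at most $f$ of them have more than one support. Thus at least $N-2f$ nodes are sole supports, and at least $N-3f$ are regular. Summing over $\omega$, the irregular weight is at most $3F_i\le4\Lambda_i$.

Lastly,
$$19\,m(T_{i+1})\le m(\hat T_i)=m(T_i)+9J_i-\Lambda_i\le m(T_i)-\Lambda_i/3 .$$
Multiplying by $r_i$ and summing over $i$ gives (5). This proves Claim 3.

We now measure how closely the order follows the trees. For a scaffold $T$, let $T^\lambda$ be the subtree of nodes of weight greater than $\lambda$, with the restricted order. An edge of $T^\lambda$ is a *link* if the parent immediately precedes the child in this order. The links divide $T^\lambda$ into downward paths, called *runs*. The number of runs is the number of nodes minus the number of links. Put $\rho(T)=\int_0^\infty\mathrm{runs}(T^\lambda)\,d\lambda$.

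**Claim 4.** $\rho(T_i')\le\rho(T_{i+1})+\frac{19}9\Lambda_i$ *and* $\rho(T_i)\le\rho(T_i')+J_i$.

Fix $\lambda$ below the weight of the root. Write $U=(T_i')^\lambda$, $\hat U=\hat T_i^\lambda$ and $W=T_{i+1}^\lambda$. Let $\Delta=|U|-|\hat U|$, whose integral over $\lambda$ is $\Lambda_i$.

*Trimming.* The map $\sigma$ sends $U$ onto $\hat U$, so at most $\Delta$ nodes have several preimages in $U$. Let $xy$ be a link of $\hat U$ whose parent $x$ has a single preimage $u$. The first preimage of $y$ immediately follows $u$. Its parent is a preimage of $x$, hence equals $u$, and we get a link of $U$. So $U$ has at most $\Delta$ fewer links than $\hat U$, and
$$\mathrm{runs}(U)\le\mathrm{runs}(\hat U)+2\Delta .$$

*Sampling.* The fibers of $\psi:\hat U\to W$ are subtrees, each listed consecutively and in preorder. A run of $\hat U$ can therefore end only at a leaf of a fiber. Let the fibers have $|W|+e$ leaves in total, so that at most $e$ fibers have several leaves.

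Let $xy$ be a link of $W$ such that the fiber of the parent $x$ has one leaf. The parent of $y$ in $\hat U$ lies in this fiber, and all its children are marked. It is therefore that leaf, and it is immediately followed by $y$, so no run ends there. Counting the ends of runs gives
$$\mathrm{runs}(\hat U)\le|W|+e-(\mathrm{links}(W)-e)=\mathrm{runs}(W)+2e .$$

In a rooted tree, the number of leaves minus one is the sum, over internal nodes, of the number of children minus one. Applying this to the fibers and to $\hat U$ shows that $e$ is at most the number of non-root leaves of $\hat U$. Below each such leaf lies a path of 18 nodes of $U\setminus\hat U$, and these paths are disjoint. So $e\le\Delta/18$. Integration gives the first inequality of the claim.

*Rewiring.* A node that begins a run of $T_i^\lambda$ either begins a run of $U$ or was detached by a move. This gives the second inequality.

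**Claim 5.** *Let $b_i(\lambda)$ be twice the number of runs of $U=(T_i')^\lambda$, plus twice the number of irregular nodes of $T_i'$ that lie in $U$. Then at most $b_i(\lambda)$ cells cover the $(i,\lambda)$-exposed patterns.*

A *segment* is a set of at most 19 consecutive nodes of one run. By (I), all anchors of $\mathcal P^\lambda$ lie in $U$. The patterns of $\mathcal P^\lambda$ anchored in a segment are consecutive, since $a_i$ is weakly increasing. Their diameter is at most $18r_i+4r_i$, so they form a cell.

Call a downward path of $U$ *short* if it has at most 19 nodes. Take two distinct regular nodes of $U$ at distance at most $10r_i$. We can name them $u,v$ so that $w(u)\ge w(v)$ and $u$ is not a descendant of $v$. As no move exists, $u$ is one of the 18 nearest ancestors of $v$. Consequently:

> $(*)$ Regular nodes of $U$ that are pairwise within $10r_i$ lie on one short path.

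We select the following segments.

- For each run, select its first 18 nodes. If its first node $y$ is not the root, also select the parent of $y$ with the 17 nodes before it in its own run. In both cases take fewer nodes if the run is too short.
- For each irregular $z\in U$, select $\{z\}$. By $(*)$, the regular nodes of $U$ within $5r_i$ of $z$ lie on a short path. Select that path too if it is a segment.

At most $b_i(\lambda)$ segments are selected. Any short path that is not a segment is covered by segments of the first kind. Indeed, cutting it at its non-link edges leaves pieces of at most 18 nodes. Each piece either begins a run or ends at the parent of a node that begins a run.

Now let $p$ be exposed because of $q$. By (I), the anchors $a_i(p)$ and $a_i(q)$ are within $5r_i$. There are three cases.

- If $a_i(p)$ is irregular, it was selected.
- If $a_i(p)$ is regular and $a_i(q)$ is not, then $a_i(p)$ lies on the short path considered for $z=a_i(q)$. This path is covered whether or not it is a segment.
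- If both are regular, they lie on a short path by $(*)$. It is not a segment, since $p$ and $q$ share no cell, and so it is covered.

In each case $p$ belongs to the cell of a selected segment. This proves Claim 5.

**Summation.** Claims 3 and 4 give $\rho(T_i')\le\rho(T_L)+2.2\sum_{j=i}^{L-1}\Lambda_j$, because $\frac{19}9+\frac2{27}<2.2$. There are no more runs than nodes, so $\rho(T_L)\le m(T_L)+4s^*$. By Claims 3 and 5, $\int b_i\le2\rho(T_i')+8\Lambda_i$. Using $\sum_{i\le j}r_i\le\frac{19}{18}r_j$, then (5), then Claim 1, we obtain

$$\begin{aligned}
\sum_{i<L}r_i\int_0^\infty b_i(\lambda)\,d\lambda
&\le\frac{r_L}9\big(m(T_L)+4s^*\big)+13\sum_{i<L}r_i\Lambda_i\\
&\le39\,r_0\,m(T_0)+s^*\\
&\le117\,(s^*+M).\qquad∎
\end{aligned}$$

### Proof of Lemma 5

Let $K$ be the complete graph on $X$ with weights $R'$, and let $H=H_\pi(X)$. For $p\in X^0$ define
$$\delta(p)=1-\beta_K(p)/S(p),\qquad\delta_\pi(p)=1-\beta_H(p)/S(p).$$
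Every edge at a pattern $p$ has weight at most $S(p)$. So both numbers lie in $[0,1]$, and Lemma 1 gives
$$G'(X)=\sum_{p\in X^0}S(p)\delta(p),\qquad G_\pi(X)=\sum_{p\in X^0}S(p)\delta_\pi(p).$$
Fix $i<L$ and write $r=r_i\le1/437$.

**Claim 6.** *Distinct $u,v\in X$ in a common $(i,\lambda)$-cell are joined in $H$ by a path of width at least $(1-22r)\min(S(u),S(v))$.*

Suppose $u$ outranks $v$. List, in the order $\pi$, the patterns $u$, $v$ and all members of $X$ between them that outrank $v$. Consecutive entries see each other. Every entry has significance at least $S(v)>\lambda$, and hence belongs to the cell. So each edge along the list has weight at least $(1-22r)S(v)$.

**Claim 7.** *Let $E_i=\{p\in X^0:\delta(p)\le r,\ \delta_\pi(p)>23r\}$. For every $\mu>0$ we have $|E_i^\mu|\le b_i((1-r)\mu)$.*

Put $\lambda=(1-r)\mu$ and take $p\in E_i^\mu$. As $\delta(p)\le r<1$, the graph $K$ has a path of width at least $(1-r)S(p)$ from $p$ to a pattern outranking it. Stop the path at the first such pattern. All its vertices have significance at least $(1-r)S(p)>\lambda$. Each edge has an endpoint of significance at most $S(p)$, so its $D'$-length is at most $r$.

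By Claim 6, any edge of this path whose ends share an $(i,\lambda)$-cell can be replaced by a path in $H$ of width at least
$$(1-22r)(1-r)S(p)\ge(1-23r)S(p).$$
Since $\delta_\pi(p)>23r$, some edge has ends that share no cell. Let $u(p)$ be the initial vertex of the first such edge. Then $u(p)$ is exposed, and $p$ reaches it in $H$ using only edges of weight at least $(1-23r)S(p)$.

Suppose $p,p'\in E_i^\mu$, where $p'$ outranks $p$, and suppose $u(p)$ and $u(p')$ lie in one cell. By Claim 6 we can walk in $H$ from $p$ to $u(p)$, then to $u(p')$, then to $p'$, using only edges of weight at least $(1-23r)S(p)$. This contradicts $\delta_\pi(p)>23r$. So each covering cell of Lemma 4 contains $u(p)$ for at most one $p$, which proves Claim 7.

Integrating over $\mu$ gives
$$S(E_i)\le\frac{437}{436}\int_0^\infty b_i(\lambda)\,d\lambda .$$

Now take any $p\in X^0$ with $\delta_\pi(p)>23r_0$. There is an $i<L$ with $23r_i<\delta_\pi(p)\le23r_{i+1}=437r_i$. Either $\delta(p)>r_i$, so that $\delta_\pi(p)\le437\,\delta(p)$, or $p\in E_i$. Therefore

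$$\begin{aligned}
G_\pi(X)&\le23r_0\,S(X)+437\,G'(X)+437\sum_{i<L}r_i\,S(E_i)\\
&\le s^*+437\,G'(X)+439\cdot117\,(s^*+M)\\
&\le437\,G'(X)+51400\,(s^*+M).\qquad∎
\end{aligned}$$

### Proof of Theorem 2

There are $O(n^2)$ critical values, so $A$ and $B$ are found in polynomial time. Lemmas 3 and 4 cover the remaining steps. All three candidates have exactly $k$ members, and Theorem 1 gives the bound $2+\lceil\log_2k\rceil$.

Let $O$ be optimal. By Lemma 2, Eqn. (3), the choice of $C$, and Lemma 5,

$$\begin{aligned}
\mathrm{OPT}&\le G'(O)+2(k-1)d\\
&\le G_\pi(C)+2(k-1)d\\
&\le437\,G'(C)+51400\,(s^*+M)+2(k-1)d\\
&\le437\,G(C)+51400\,(s^*+M)+876\,(k-1)d\\
&\le437\,G(C)+51400\,G(B)+876\,G(A)\\
&\le53000\,G(\mathcal P^k).\qquad∎
\end{aligned}$$
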